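# Per-instance Privacy of Posterior Sampling Beyond Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang (2019) bounded the per-instance differential privacy (pDP) of one posterior sample (OPS) in ridge regression by the leverage score and the residual of the target. That argument needs an exactly Gaussian posterior. We prove a bound of the same form for general convex losses and regularizers. It uses only the curvature in a window around the posterior mean, and it has no explicit dependence on the dimension. For least squares, the ridge bound thereby extends to every convex penalty or constraint. For logistic and Poisson regression with small leverage, we determine the privacy loss up to a factor $1+o(1)$. We then treat Lipschitz losses that may have no curvature, such as those of median and quantile regression. When the labels are independent, we show that the curvature of the *expected* loss controls the privacy loss, for every design with small leverage scores.

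## 1 Introduction

A sample from a Bayesian posterior is random, and this randomness hides part of what each individual contributed. Differential privacy (Dwork et al., 2006) measures the protection on the worst pair of adjacent data sets. In regression that pair is usually degenerate and says little about the data at hand.

Per-instance differential privacy (Wang, 2019) fixes the data set and the target instead. The main theorem of that paper (Theorem 14) concerns one sample from the ridge regression posterior at inverse temperature $\gamma$. Up to absolute constants, it bounds the privacy loss of a target $(x,y)$ by

$$\sqrt{\gamma\mu\log(1/\delta)}\,|y-x^T\hat\theta|+\frac{\gamma\mu}{1+\mu}(y-x^T\hat\theta)^2+\mu\log(1/\delta).\tag{1}$$

Here $\hat\theta$ is the ridge estimate and $\mu=x^T(X^TX+\lambda I)^{-1}x$ is the leverage score. Typically $\mu\approx d/n$, so privacy improves as data accumulate, even with $\lambda=0$.

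For other convex losses, the best bounds we know use curvature that is valid on the entire parameter space (Gopi et al., 2022; Zhou and Liu, 2026). Logistic, Huber and quantile losses supply no such curvature on $\mathbb R^d$. The resulting bound has leading term $\|x\|\sqrt{2\gamma\log(1/\delta)/\lambda}$, which does not decrease with $n$ and is infinite at $\lambda=0$. Zhou and Liu leave guarantees that improve with $n$ in generalized linear models to future work. We study the per-instance form of this problem:

> *Do leverage scores still govern the privacy of a posterior sample when the posterior is not Gaussian?*

We give three answers.

1. Theorem 3 extends (1) to convex losses and regularizers, using curvature only near the posterior mean. For a loss of a linear predictor, "near" means within $O(\sqrt{\log(n/\delta)})$ standard deviations of the fitted values.
2. For generalized linear models the bound is asymptotically exact, including its constants (Corollary 7 and Proposition 8).
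3. Theorem 10 covers convex Lipschitz losses whose Hessian may vanish almost everywhere. Its main ingredient is a Brascamp–Lieb variance bound in which the Hessian is averaged over the labels.

All of these are per-instance statements. They do not improve worst-case guarantees, and, like (1), they depend on the private data and cannot be published as they stand.

### 1.1 Symbols and notations

The data set is $Z=(z_1,\dots,z_n)$ and the target is $z$. Each loss $\ell(\cdot,z):\mathbb R^d\to\mathbb R$ is convex. The regularizer $r$ is convex and may take the value $+\infty$. We put $F=\sum_i\ell(\cdot,z_i)+r$.

In regression, $z=(x,y)$, the matrix $X$ has rows $x_i^T$, and $\mathcal X=\{x_1,\dots,x_n,x\}$. We write $\|u\|_A^2=u^TAu$ and $\mathrm{sd}$ for standard deviation. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout,

$$0<\delta\le 1/10,\qquad \tau=2+\sqrt{2\log(4/\delta)}.$$

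### 1.2 Related work

**Privacy of posterior sampling.** Dimitrakakis et al. (2014) and Wang et al. (2015) analyzed OPS under bounded log-likelihood ratios. Minami et al. (2016) replaced boundedness by concentration under strong log-concavity, an idea that we also use. Gopi et al. (2022) found the optimal privacy curve for Lipschitz perturbations of strongly convex objectives. Zhou and Liu (2026) give a Rényi framework that includes generalized linear models with Gaussian priors. Table 1 compares the settings.

| | Loss | Curvature used | Guarantee |
|---|---|---|---|
| Wang (2019) | squared | $X^TX+\lambda I$ | per instance |
| Gopi et al. (2022) | convex, Lipschitz | global | worst case |
| Theorem 3 | convex | near the posterior mean | per instance |
| Theorem 10 | convex, Lipschitz | of the expected loss | per instance, random labels |

*Table 1: Privacy bounds for OPS.*

**Per-instance analyses.** Wang (2018) and Redberg et al. (2023) turn the ridge bound into differentially private algorithms. Redberg and Wang (2021) compute the ex-post pDP of objective perturbation for twice differentiable losses, where generalized leverage scores also appear. Their proof uses a change of variables specific to that mechanism. Benarroch et al. (2026) study per-instance unlearning for ridge regression.

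**Gaussian approximation of posteriors.** One could try to transfer (1) through a Laplace approximation. In general this requires $d^2\ll n$ (Katsevich, 2023), and its total variation error is far above the usual values of $\delta$. We do not approximate the full posterior. Our treatment of nonsmooth losses changes one label at a time, in the spirit of the leave-one-out method (El Karoui et al., 2013; Sáenz and Sur, 2026).

## 2 Per-instance privacy in convex learning problems

On the inputs $Z$ and $[Z,z]$, OPS draws from

$$P\propto e^{-\gamma F}\qquad\text{and}\qquad Q\propto e^{-\gamma(F+\ell(\cdot,z))},$$

respectively. We assume that both are proper and write $\bar\theta=\mathbb E_P\theta$. For a member of the data set, take $Z$ to be the remaining points.

**Definition 1** (pDP loss; Wang, 2019). $\epsilon(Z,z)$ is the smallest $\epsilon\ge0$ such that $P(\mathcal S)\le e^\epsilon Q(\mathcal S)+\delta$ and $Q(\mathcal S)\le e^\epsilon P(\mathcal S)+\delta$ for all measurable $\mathcal S$.

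**Definition 2** (Window). Let $H\succ0$ and let $N$ be a seminorm with $N(u)\le\sqrt\gamma\|u\|_H$. Its *width* is $\omega=\mathbb E N(\xi)$, where $\xi\sim\mathcal N(0,(\gamma H)^{-1})$. The *window* of radius $R$ is $K=\{\theta:N(\theta-\bar\theta)\le R\}$.

The choice $N=0$ gives $K=\mathbb R^d$. A maximum of $m$ absolute linear functionals has $\omega\le\sqrt{2\log(2m)}$ in every dimension. We need two conditions, both on $K$ only.

- **A.1.** $F-\frac12\|\cdot\|_H^2$ is convex on $K$.
- **A.2.** On $K$ we have $\ell(\cdot,z)=\ell_1+\ell_2$, where $\ell_1$ is $G$-Lipschitz in $\|\cdot\|_H$ and $0\le\ell_2(\theta)\le\frac12(b+\|\theta-\bar\theta\|_B)^2$ for some $b\ge0$ and $B\succeq0$.

For a smooth target loss, one may take $\ell_1$ to be the tangent at $\bar\theta$, with $b=0$ and $B$ an upper bound on the Hessian. Then $G=\|\nabla\ell(\bar\theta,z)\|_{H^{-1}}$.

**Theorem 3** (The adaptivity of OPS in convex learning problems). *Assume A.1 and A.2. Put $\mu=\mathrm{tr}(BH^{-1})$ and*

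$$\bar\epsilon=\sqrt\gamma\,G\tau+\frac{\gamma G^2}{2}+\frac12\big(\sqrt\gamma\,b+\sqrt\mu\,\tau\big)^2 .$$

*If $R\ge3(\omega+\tau+\sqrt{2\bar\epsilon})$, then $\epsilon(Z,z)\le\bar\epsilon$.*

All proofs are in the appendix. With $N=0$ and $\ell_2=0$, the theorem reduces to the known bound under global strong convexity.

The theorem does not assume that the posterior has any particular mass in $K$. Outside $K$ the objective could be almost flat, and in high dimension a small window need not contain the mode. The following lemma shows that a window centered at the mean contains almost all the mass anyway.

**Lemma 4** (Localization). *Assume A.1 and $R\ge3(\omega+\tau)$. Then $P(K^c)\le\delta^2/4$, and the mean $m$ of $P(\cdot\mid K)$ satisfies $\sqrt\gamma\|m-\bar\theta\|_H\le3\delta$.*

## 3 Case study: smooth regression models

In this section $r=\frac\lambda2\|\cdot\|^2+r_0$, where $\lambda\ge0$ and $r_0$ is convex.

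### 3.1 Least squares with any convex regularizer

**Corollary 5.** *Let $\ell(\theta,(x,y))=\frac12(y-x^T\theta)^2$, $H=X^TX+\lambda I\succ0$ and $\mu=x^TH^{-1}x$. For every convex $r_0$, every data set and every target,*

$$\epsilon(Z,z)\le\sqrt{\gamma\mu}\,\tau\,|y-x^T\bar\theta|+\frac{\gamma\mu}{2(1+\mu)}(y-x^T\bar\theta)^2+\frac{\mu\tau^2}{2}.$$

For $r_0=0$ we have $\bar\theta=\hat\theta$, which gives (1). The corollary also covers the lasso, the elastic net and arbitrary convex constraints.

**Remark 6.** The mean cannot be replaced by the mode. Take $X=I_d$, zero labels, $\gamma=1$ and $\lambda=0$, and constrain $\theta$ to the positive orthant. Let $x=d^{-3/4}(1,\dots,1)$ and $y=0$. The residual at the mode is zero and $\mu=d^{-1/2}$, so the formula evaluated at the mode tends to zero. By the central limit theorem, however, $\frac12(x^T\theta)^2$ minus a constant has a nondegenerate Gaussian limit under $P$. So $P$ and $Q$ stay apart in total variation.

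### 3.2 Generalized linear models

Let $\ell(\theta,(x,y))=\phi(x^T\theta,y)$ with $|\phi'''|\le M\phi''$, where derivatives are in the first argument. This is the self-concordance condition of Bach (2010). It holds with $M=1$ for logistic and Poisson regression, and with $M=0$ for least squares. Suppose that

$$\bar H=\sum_i\phi''(x_i^T\bar\theta,y_i)\,x_ix_i^T+\lambda I\succ0,$$

and define

$$\Delta=\sqrt\gamma\,|\phi'(x^T\bar\theta,y)|\,\|x\|_{\bar H^{-1}},\qquad \bar\mu=\phi''(x^T\bar\theta,y)\,\|x\|_{\bar H^{-1}}^2,\qquad \sigma=\max_{a\in\mathcal X}\frac{\|a\|_{\bar H^{-1}}}{\sqrt\gamma},$$

$$\epsilon_0=\Delta\tau+\frac{\Delta^2}2+\frac{\bar\mu\tau^2}2,\qquad \eta=6M\sigma\Big(\sqrt{2\log(2n+2)}+\tau+4\sqrt{\epsilon_0}\Big).$$

**Corollary 7.** *If $\eta\le1$, then $\epsilon(Z,z)\le e^{2\eta}\epsilon_0$ for every convex $r_0$.*

**Proposition 8** (Sharpness). *Let $r_0=0$. Consider any sequence of instances, in any dimensions, along which $\delta\to0$, $\eta\to0$ and $\epsilon_0$ stays in a compact subset of $(0,\infty)$. Then $\epsilon(Z,z)/\epsilon_0\to1$.*

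**Remark 9.** The bound printed in Wang (2019) has $\log(2/\delta)$ where we have $\tau^2\sim2\log(1/\delta)$. Proposition 8 with $M=0$ shows that the factor 2 is necessary. It was dropped in the Gaussian tail estimate there, which does not affect the order of the bound.

**Privacy and utility in logistic regression.** Let all covariates lie in the unit ball. Take $\epsilon\le1$ and $\gamma=\alpha n\epsilon^2/(d\tau^2)$, and suppose that $\bar H\succeq(\alpha n/d)I$. If $n\ge Cd\log(n/\delta)/(\alpha\epsilon)$, Corollary 7 gives every target a pDP loss of $O(\epsilon)$, even when $\lambda=0$.

For a convex objective, $\mathbb E_PF-\inf F\le d/\gamma$ (see Gopi et al., 2022). Here this equals $d^2\tau^2/(\alpha n\epsilon^2)$, which is the trade-off that Wang (2019) obtained for least squares.

## 4 Case study: losses without curvature

For a piecewise linear loss, the data contribute nothing to A.1. The posterior is confined by many kinks, whose positions depend on the labels.

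Let $\ell(\theta,(x,y))=\phi(x^T\theta,y)$, with $\phi(\cdot,y)$ convex and $1$-Lipschitz. Fix the target covariate $x$ and a design $X$ of full column rank. Let $y_1,\dots,y_n$ be independent, and let $r$ not depend on them. We assume the following.

- **B.** There are $\theta_0\in\mathbb R^d$ and $h,w>0$ such that, for each $i$, the function $t\mapsto\mathbb E[\phi(t,y_i)-\phi(0,y_i)]-wt^2/2$ is convex on a neighborhood of $[x_i^T\theta_0-h,\ x_i^T\theta_0+h]$.

In quantile regression, B holds when each label has density at least $w$ on that neighborhood. Put

$$K_h=\{\theta:\|X(\theta-\theta_0)\|_\infty\le h\},\qquad \mu=x^T(X^TX)^{-1}x,\qquad \mu_*=\max_{a\in\mathcal X}a^T(X^TX)^{-1}a.$$

**Theorem 10** (The adaptivity of OPS for nonsmooth losses). *There are absolute constants $c_0,C>0$ with the following property. Assume B and one of these two conditions:*

*(a) $r=+\infty$ outside $K_h$;*

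*(b) $r=0$, $\phi(t,y)=\phi_0(y-t)$ with $\phi_0$ even, each $y_i-x_i^T\theta_0$ has a symmetric law, and $\gamma wh^2\ge1$.*

*Let $\beta,\eta\in(0,1/2]$ and $\Lambda=\log\frac{n(1+\gamma h)}{\beta\delta\eta}$, and suppose that*

$$\kappa:=\sqrt{\gamma\mu_*/w}\le c_0\eta^2/\Lambda.\tag{2}$$

*Then, with probability at least $1-\beta$ over the labels, for every $y$,*

$$\epsilon(Z,(x,y))\le\sqrt{\gamma\mu/w}\,\big(e^\eta\tau+C\big).$$

**Dependence on the design.** Only the ordinary leverage scores enter. For median regression with a flat prior, symmetric noise and $\mu_*=O(d/n)$, the loss is $O(\sqrt{\gamma d\log(1/\delta)/(wn)})$ once $n\ge C\gamma d\Lambda^2/w$ and $\gamma wh^2\ge1$. The rows need not be random, and there is no condition number.

**Idea of the proof.** The Brascamp–Lieb inequality bounds a sum of contributions, one from each data point, by the posterior variance. A point contributes little unless its kink lies in the bulk of the posterior, which is rare. We show that its contribution, averaged over its own label, is essentially at least that of a quadratic loss with curvature $w$. A moment recursion turns this into a bound that holds with high probability.

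## 5 Concluding discussion

The leverage score formula for OPS does not depend on conjugacy. It follows from convexity together with curvature near the posterior mean, or with curvature on average over the labels.

Some questions remain. We have not proved a lower bound matching Theorem 10. That theorem does not cover asymmetric losses with a flat prior. Nor does it cover the hinge loss with binary labels, whose expectation is still piecewise linear. It would also be useful to release these bounds privately, as Redberg and Wang (2021) did for objective perturbation.

## A Proofs of technical results

Lemmas 15–18 are in Appendix B. We also use the elementary fact that if $\nu(\log\frac{d\nu}{d\nu'}>\epsilon)\le\delta$, then $\nu(\mathcal S)\le e^\epsilon\nu'(\mathcal S)+\delta$ for all $\mathcal S$.

### A.1 Proofs for Sections 2 and 3

We work in the coordinates $u=(\gamma H)^{1/2}(\theta-\bar\theta)$. Then $P$ has mean zero, $N(u)\le\|u\|$ and $K=\{N\le R\}$. By A.1, the measures $\bar P=P(\cdot\mid K)$ and $\bar Q=Q(\cdot\mid K)$ are strongly log-concave in the sense of Lemma 15. By that lemma, every strongly log-concave $\nu$ with mean $m$ satisfies $\mathbb E_\nu N\le\omega+\|m\|$, and therefore

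$$\nu\big(N>\omega+\|m\|+\tau-2\big)\le\delta/4.\tag{3}$$

**Proof of Lemma 4.** For $s\in[0,1]$, let $\zeta_s$ minimize $\zeta\mapsto\mathbb E_Pe^{\zeta^Tu-s\|u\|^2/2}$. For $s>0$ this function is finite and strictly convex. It is coercive because the mean $0$ is interior to the support of $P$. For $s=0$ it is finite near the origin, and $\zeta_0=0$.

The function is jointly continuous near each $(s,\zeta_s)$, so strict convexity makes $\zeta_s$ continuous in $s$. Hence the measures

$$P_s\propto e^{\zeta_s^Tu-s\|u\|^2/2}P$$

have mean zero, and $p(s)=P_s(K^c)$ is continuous.

Suppose that $p(s)\le1/10$. The measure $P_s(\cdot\mid K)$ is strongly log-concave, so its covariance is at most $I$. By Lemma 18(i), its mean has norm at most $5\sqrt{p(s)}\le2$. Now (3) gives $P_s(N>R/3\mid K)\le\delta/4$, and Lemma 17 gives $p(s)\le\delta^2/4$.

Thus $p$ takes no value in $(\delta^2/4,1/10]$. The measure $P_1$ is strongly log-concave, so $p(1)\le\delta/4$ by (3). By continuity, $p(0)\le\delta^2/4$. Finally, the mean of $\bar P$ has norm at most $5\sqrt{p(0)}\le3\delta$. ∎

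**Proof of Theorem 3.** On $K$, write $f=\gamma\ell(\cdot,z)=f_1+f_2$ with $f_j=\gamma\ell_j$. Then $f_1$ is $g$-Lipschitz with $g=\sqrt\gamma G$, and

$$0\le f_2\le\tfrac12(\sqrt\gamma b+\|Au\|)^2,\qquad A=B^{1/2}H^{-1/2},\qquad \|A\|_F^2=\mu.$$

Put $q=\frac12(\sqrt\gamma b+\sqrt\mu\tau)^2$. By Lemmas 4 and 15, $\mathbb E_{\bar P}\|Au\|^2\le4\mu$. Since $\|Au\|$ is $\sqrt\mu$-Lipschitz, we get

$$\mathbb E_{\bar P}f_2\le q,\qquad \bar P(f_2>q)\le\delta/4.$$

*The restricted measures.* Using $f_2\ge0$ and Lemma 15,

$$\log\frac{d\bar P}{d\bar Q}=f+\log\mathbb E_{\bar P}e^{-f}\le f_1-\mathbb E_{\bar P}f_1+f_2+\frac{g^2}2 .$$

This exceeds $\bar\epsilon$ with $\bar P$-probability at most $\delta/2$. Taking expectations also gives $D:=\mathrm{KL}(\bar P\|\bar Q)\le\bar\epsilon$.

For the other direction, Lemma 15 applied to $\bar Q$ gives $\mathbb E_{\bar P}f_1-\mathbb E_{\bar Q}f_1\le g\sqrt{2D}\le D+g^2/2$. Therefore

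$$\log\frac{d\bar Q}{d\bar P}=\mathbb E_{\bar P}f-f-D\le\mathbb E_{\bar Q}f_1-f_1+q+\frac{g^2}2 .$$

This exceeds $\bar\epsilon$ with $\bar Q$-probability at most $\delta/4$.

*Removing the restriction.* By Lemma 15, the means of $\bar P$ and $\bar Q$ are at distance at most $\sqrt{2D}$. So the mean of $\bar Q$ has norm at most $1+\sqrt{2\bar\epsilon}$. By (3), $\bar Q(N>R/3)\le\delta/4$, and Lemma 17 gives $Q(K^c)\le\delta^2/4$. For every $\mathcal S$,

$$P(\mathcal S)\le\bar P(\mathcal S)+\frac{\delta^2}4\le Q(K)\bar P(\mathcal S)+\frac{\delta^2}2\le e^{\bar\epsilon}Q(\mathcal S)+\frac\delta2+\frac{\delta^2}2 .$$

The same chain holds with $P$ and $Q$ exchanged. ∎

**Proof of Corollary 5.** Take $N=0$. Put $s=y-x^T\bar\theta$, $t=x^T(\theta-\bar\theta)$ and $t_0=\mu s/(1+\mu)$. Let $\ell_2=\frac12(t-t_0)^2$. Then $\ell_1=\frac12(s-t)^2-\ell_2$ is affine in $t$ with slope $-s/(1+\mu)$. So A.2 holds with $B=xx^T$, $b=|t_0|$ and $G=\sqrt\mu|s|/(1+\mu)$. Expanding $\bar\epsilon$ gives the stated expression. ∎

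**Proof of Corollary 7.** In the original coordinates, take

$$H=e^{-\eta}\bar H,\qquad N(u)=\frac{\max_{a\in\mathcal X}|a^Tu|}{2\sigma},\qquad R=3\Big(\sqrt{2\log(2n+2)}+\tau+4\sqrt{\epsilon_0}\Big).$$

Since $e^{\eta/2}\le2$, we have $N(u)\le\sqrt\gamma\|u\|_H$ and $\omega\le\sqrt{2\log(2n+2)}$.

On $K$, each $a^T\theta$ is within $2\sigma R$ of $a^T\bar\theta$. As $2M\sigma R=\eta$, each $\phi''$ is within a factor $e^{\pm\eta}$ of its value at $\bar\theta$. This proves A.1. Taking $\ell_1$ to be the tangent at $\bar\theta$, it also proves A.2, with $b=0$, $\sqrt\gamma G=e^{\eta/2}\Delta$ and $\mu=e^{2\eta}\bar\mu$. Hence $\bar\epsilon\le e^{2\eta}\epsilon_0$ and $\sqrt{2\bar\epsilon}\le4\sqrt{\epsilon_0}$, so Theorem 3 applies. ∎

**Proof of Proposition 8.** Corollary 7 gives the upper bound. For the lower bound, keep its $H,N,R$ and use the coordinates $u$. The hypotheses imply $\Delta=O(1/\tau)$ and $\bar\mu=O(1/\tau^2)$.

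Write the density of $P$ as $e^{-V}$, so that $\nabla^2V\preceq e^{2\eta}I$ on $K$. Let $f=\gamma\ell(\cdot,z)$. There is a unit vector $v$ such that, on $K$,

$$\frac{\bar\mu}2(v^Tu)^2\le f(u)-f(0)-e^{\eta/2}\Delta\,v^Tu\le\frac{e^{2\eta}\bar\mu}2(v^Tu)^2.\tag{4}$$

Let $\mathcal S_0=\{N\le R/3,\ |v^Tu|\le3\}$. Lemma 4, (3) and Chebyshev's inequality give $P(\mathcal S_0)\ge3/4$. For $u\in\mathcal S_0$ and $|t|\le\tau$ we have $u+tv\in K$, so

$$V(u+tv)\le V(u)+t\,\partial_vV(u)+e^{2\eta}t^2/2.\tag{5}$$

Use (5) with $t=-1$ in the inequality $\int_{\mathcal S_0}e^{-V(u-v)}du\le1$. For small $\eta$ this gives $\mathbb E_P[\mathbf 1_{\mathcal S_0}e^{\partial_vV}]\le e$. Hence $\mathcal S_1=\mathcal S_0\cap\{\partial_vV\le3\}$ has $P(\mathcal S_1)\ge1/2$.

Fix $\vartheta\in(0,1)$, and put $t=\vartheta\tau$ and $\mathcal S=\mathcal S_1+tv$. By (5),

$$P(\mathcal S)\ge\tfrac12e^{-3t-e^{2\eta}t^2/2}=\delta^{\vartheta^2+o(1)}.$$

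On $\mathcal S$ we have $v^Tu\ge t-3$. Also $\mathbb E_{\bar P}f\le f(0)+o(1)$, by (4) and Lemma 4. Jensen's inequality and (4) therefore give, uniformly on $\mathcal S$,

$$\log\frac{dP}{dQ}=f+\log\mathbb E_Pe^{-f}\ge f-\mathbb E_{\bar P}f+\log P(K)\ge\vartheta^2\epsilon_0-o(1).$$

Definition 1 applied to $\mathcal S$ yields $\epsilon(Z,z)\ge\vartheta^2\epsilon_0-o(1)+\log(1-\delta/P(\mathcal S))$. The last term tends to zero. Let $\vartheta\uparrow1$. ∎

### A.2 Proof of Theorem 10

Translate $\theta$ by $\theta_0$, discard zero rows, and assume $x\neq0$. Write

$$t_i=x_i^T\theta,\qquad f_i(t)=\gamma\phi(x_i^T\theta_0+t,y_i),\qquad \sigma_a^2=\frac{a^T(X^TX)^{-1}a}{\gamma w},\qquad\sigma_*=\max_{a\in\mathcal X}\sigma_a=\frac\kappa\gamma .$$

The expected losses are $1$-Lipschitz, so B implies $wh\le1$.

We study random probability measures of the form

$$\nu\propto\exp\Big(-\sum_if_i(t_i)-r_1(\theta)\Big),\tag{6}$$

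where $r_1$ is deterministic, convex and infinite outside $K_h$. Put $v_a=\mathrm{Var}_\nu(a^T\theta)/\sigma_a^2$ and $v_*=\max_{a\in\mathcal X}v_a$. A superscript $(i)$ means that $y_i$ has been replaced by an independent copy. The symbol $\tilde{\mathbb E}$ averages over that copy only.

In Lemmas 11–14 we first convolve $\phi(\cdot,y)$ with a smooth, even, nonnegative kernel of small support. Each $f_i$ is then smooth, convex and $\gamma$-Lipschitz, with $f_i''$ uniformly bounded and $\mathbb Ef_i''\ge\gamma w$ on $[-h,h]$. As the support shrinks, the losses converge uniformly, so the moments of $\nu$ converge for every label vector. The failure events in Lemmas 13 and 14 are strict inequalities in these moments. By Fatou's lemma, those two lemmas also hold for the original loss.

Fix a linear functional $T$ of $\theta$ and define

$$\mathcal E_i=\sup\big\{2\,\mathrm{Cov}_\nu(T,\psi(t_i))-\mathbb E_\nu[(\chi^2f_i'')(t_i)]\ :\ \chi\in C[-h,h],\ \psi'=\chi f_i''\big\}.$$

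**Lemma 11.** *We have $\mathcal E_i\ge0$ and $\sum_i\mathcal E_i\le\mathrm{Var}_\nu T$. Every admissible pair $(\chi,\psi)$ satisfies $\mathrm{Cov}_\nu(T,\psi)^2\le\mathcal E_i\,\mathbb E_\nu[\chi^2f_i'']$.*

*Proof.* Choose an admissible pair for each $i$ and let $S=\sum_i\psi_i(t_i)$. For every vector $v$, Cauchy–Schwarz gives

$$(v^T\nabla S)^2\le\Big(\sum_i\chi_i^2f_i''\Big)\sum_if_i''\,(x_i^Tv)^2 .$$

By Lemma 16, $\mathrm{Var}_\nu S\le\sum_i\mathbb E_\nu[\chi_i^2f_i'']$. Combine this with $2\mathrm{Cov}_\nu(T,S)-\mathrm{Var}_\nu S\le\mathrm{Var}_\nu T$ and take suprema. The other claims follow by scaling $\chi$. ∎

**Lemma 12** (Averaging over one label). *Fix all labels and an index $i$. Put $t=t_i-\mathbb E_\nu t_i$ and $s=\mathrm{sd}_\nu(t)$, and suppose that $\gamma s\le c$. Every $C^1$ function $U$ with $|U'(t)|\le e^{2\gamma|t|}$ satisfies*

$$\mathrm{Cov}_\nu(T,U(t))^2\le\frac{1+C\gamma s}{\gamma w}\,\tilde{\mathbb E}\,\mathcal E_i^{(i)}.$$

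*Proof.* We express functions of $t_i$ in the variable $t$, on the interval $J=[-h,h]-\mathbb E_\nu t_i$, which contains $0$. Let $\tilde f$ be the resampled loss and put $W=\tilde{\mathbb E}\tilde f''\ge\gamma w$. The ratio $\rho=d\nu^{(i)}/d\nu$ depends only on $t$, and $\log\rho$ is $2\gamma$-Lipschitz. By Lemma 18(iii),

$$|\log\rho(t)|\le2\gamma|t|+C\gamma s.\tag{7}$$

We construct test functions for the resampled measures whose average reproduces $U$. For $\varphi\in C(J)$, define

$$\chi=\frac{\varphi}{W\rho},\qquad\psi_0(t)=\int_0^t\chi\tilde f'',\qquad\psi=\psi_0-\mathbb E_\nu[\rho\psi_0],\qquad\Psi=\tilde{\mathbb E}[\rho\psi].$$

Then $\mathbb E_\nu[\rho\psi]=0$, so

$$\tilde{\mathbb E}\,\mathrm{Cov}_{\nu^{(i)}}(T,\psi)=\mathrm{Cov}_\nu(T,\Psi).\tag{8}$$

Moreover, $\Psi'=\varphi+\mathcal K\varphi$, where $\mathcal K\varphi=\tilde{\mathbb E}[\rho'\psi]$ is linear in $\varphi$.

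Put $\alpha=1/(8s)$, so that $4\gamma\le\alpha$ for small $c$. Give $C(J)$ the norm $\|\varphi\|=\sup_te^{-\alpha|t|}|\varphi(t)|$. Since $\rho(t)/\rho(u)\le e^{2\gamma|t-u|}$ and $\tilde{\mathbb E}\tilde f''/W=1$,

$$\tilde{\mathbb E}\big[\rho(t)|\psi_0(t)|\big]\le\|\varphi\|\int_0^{|t|}e^{\alpha u+2\gamma(|t|-u)}du\le16s\|\varphi\|e^{\alpha|t|}.$$

Integrating against $\nu$ and using (12) gives $\tilde{\mathbb E}\,|\mathbb E_\nu[\rho\psi_0]|\le Cs\|\varphi\|$. Together with (7), this yields $\tilde{\mathbb E}[\rho(t)|\psi(t)|]\le Cs\|\varphi\|e^{\alpha|t|}$. As $|\rho'|\le2\gamma\rho$, we obtain $\|\mathcal K\|\le C\gamma s\le1/2$.

We may therefore take $\varphi=(I+\mathcal K)^{-1}U'$. Then $\Psi-U$ is constant. Since $\|U'\|\le1$, we also have $|\varphi(t)|\le e^{2\gamma|t|}+C\gamma s\,e^{\alpha|t|}$. By (7) and (12),

$$\tilde{\mathbb E}\,\mathbb E_{\nu^{(i)}}[\chi^2\tilde f'']=\mathbb E_\nu\Big[\frac{\varphi^2}{W^2}\,\tilde{\mathbb E}\frac{\tilde f''}\rho\Big]\le\frac{\mathbb E_\nu[\varphi^2e^{2\gamma|t|+C\gamma s}]}{\gamma w}\le\frac{1+C\gamma s}{\gamma w}.$$

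Apply the last claim of Lemma 11 inside the left side of (8), and then Cauchy–Schwarz for $\tilde{\mathbb E}$. ∎

**Lemma 13** (Brascamp–Lieb with the expected Hessian). *If $\kappa\le c$ and $0<\eta\le1/2$, every measure of the form (6) satisfies*

$$\Pr(v_*>e^\eta)\le Cn^2(1+\gamma h)\,e^{-c\eta^2/\kappa}.$$

*Proof.* On $\{v_*\le8\}$ we have $\gamma\,\mathrm{sd}_\nu(t_i)\le\sqrt8\kappa$ for all $i$. So there is $q=1+C\kappa$ with two properties on this event. Lemma 12 holds with $q$ in place of $1+C\gamma s$. By Lemma 18, changing one label multiplies each $v_a$ by a factor in $[1/q,q]$.

*A moment recursion.* Fix $a\in\mathcal X$ and let $T=a^T\theta$. Then $T=\sum_ib_it_i$ with $b=X(X^TX)^{-1}a$ and $\|b\|^2=\gamma w\sigma_a^2$. On $\{v_*\le8\}$, Cauchy–Schwarz and Lemma 12 with $U(t)=t$ give

$$v_a^2=\sigma_a^{-4}\Big(\sum_ib_i\,\mathrm{Cov}_\nu(T,t_i)\Big)^2\le q\,\sigma_a^{-2}\sum_i\tilde{\mathbb E}\,\mathcal E_i^{(i)}.$$

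For $j\ge0$ and $L\le8$ we have

$$v_a^j\,\mathbf 1\{v_*\le L\}\le q^j\,(v_a^{(i)})^j\,\mathbf 1\{v_*^{(i)}\le qL\}.$$

Multiply these inequalities term by term and take expectations. The resampled label vector has the same law as the original, so the superscripts can be dropped. Lemma 11 then gives

$$\mathbb E\big[v_a^{j+2}\mathbf 1\{v_*\le L\}\big]\le q^{j+1}\,\mathbb E\big[v_a^{j+1}\mathbf 1\{v_*\le qL\}\big].$$

Let $k=\lfloor\eta/(2\log q)\rfloor$, so that $q^k\le e^{\eta/2}<2$. Iterating from $L=4$ yields $\mathbb E[v_a^k\mathbf 1\{v_*\le4\}]\le8q^{k^2}\le8e^{k\eta/2}$. By Markov's inequality and a union bound over $a$,

$$\Pr(e^\eta<v_*\le4)\le8(n+1)e^{-k\eta/2}\le Cn\,e^{-c\eta^2/\kappa}.\tag{9}$$

*Removing the condition $v_*\le4$.* For $\lambda\in[0,1]$, the measure $\nu_\lambda\propto e^{-\lambda\gamma w\|X\theta\|^2/2}\nu$ is again of the form (6). At $\lambda=1$, Lemma 16 gives $v_*\le1$.

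On $K_h$ we have $\gamma w\|X\theta\|^2\le n\gamma h$. Lower $\lambda$ to $0$ in $\lceil Cn\gamma h\rceil$ equal steps. By Lemma 18(ii), $v_*$ at most doubles in each step. Since $2e^\eta<4$, the first value of $v_*$ above $e^\eta$, if there is one, lies in $(e^\eta,4]$. Sum (9) over the steps. ∎

By (2), the failure probability in Lemma 13 is at most $e^{-A\Lambda}$. The constant $A$ can be made as large as we wish by decreasing $c_0$.

**Lemma 14.** *In case (b), let $\nu=P(\cdot\mid K_h)$. Then $\Pr(\max_j|\mathbb E_\nu t_j|>h/6)\le\beta/2$.*

*Proof.* Fix $j$, let $T=t_j$, and put $Y=12\Lambda\,\mathbb E_\nu T/h$. Then $|Y|\le12\Lambda$. Changing the sign of all the noise variables reflects $\nu$, so $Y$ has a symmetric law. From $\gamma wh^2\ge1$ and $wh\le1$ we get

$$\sigma_*\le\kappa h,\qquad\gamma\sigma_*^2/w\le\kappa^2h^2.\tag{10}$$

Let $\mathcal G=\{v_*\le2\}$, so that $\Pr(\mathcal G^c)\le e^{-26\Lambda}$. On $\mathcal G$, replace $y_i$ by any other label and let $\rho$ be the resulting density ratio. The mean of $T$ changes by $\mathrm{Cov}_\nu(T,\rho)$.

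By Lemma 18, $Y$ changes by at most $C\Lambda\kappa^2\le1$, and the new $v_*$ is at most $4$. By (7), $U=\rho/(4\gamma)$ is admissible in Lemma 12. So the squared change in $Y$ is also at most $C\Lambda^2\gamma(wh^2)^{-1}\,\tilde{\mathbb E}\mathcal E_i^{(i)}$.

The Efron–Stein inequality, applied to the centered variable $\sinh Y$, now gives

$$\mathbb E\sinh^2Y\le\frac12\sum_i\mathbb E(\sinh Y^{(i)}-\sinh Y)^2\le ne^{24\Lambda}\Pr(\mathcal G^c)+\frac{C\Lambda^2\gamma}{wh^2}\sum_i\mathbb E\big[\mathbf 1_{\mathcal G}\cosh^2(Y)\,\mathcal E_i^{(i)}\big].$$

We have $\mathbf 1_{\mathcal G}\cosh Y\le e\,\mathbf 1\{v_*^{(i)}\le4\}\cosh Y^{(i)}$. Dropping superscripts as before and using Lemma 11, the last sum is at most $4e^2\sigma_*^2\,\mathbb E\cosh^2Y$. By (10) and (2),

$$\mathbb E\sinh^2Y\le1+C\Lambda^2\kappa^2\,\mathbb E\cosh^2Y\le1+\tfrac12\mathbb E\cosh^2Y .$$

Hence $\mathbb E\cosh^2Y\le4$, and $\Pr(|Y|>2\Lambda)\le16e^{-4\Lambda}\le\beta/(2n)$. Sum over $j$. ∎

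**Proof of Theorem 10.** Let $\nu=P(\cdot\mid K_h)$.

*Gaussian tails.* For $a\in\mathcal X$ and fixed $s$, the tilted measure proportional to $e^{sa^T\theta/\sigma_a}\nu$ is of the form (6). Apply Lemma 13 for every $a$ and every $s$ in a grid of spacing $c\eta$ in $[-3\sqrt\Lambda,3\sqrt\Lambda]$. There are $O(n\sqrt\Lambda/\eta)$ such measures, so all the bounds hold with probability at least $1-\beta/2$.

By Lemma 18, the tilted variance of $a^T\theta/\sigma_a$ is then at most $e^{2\eta}$ for every $s$ in the interval. This variance is the second derivative of the cumulant generating function. Chernoff's bound gives

$$\nu\big(|a^T\theta-\mathbb E_\nu a^T\theta|>e^\eta\sigma_at\big)\le2e^{-t^2/2},\qquad a\in\mathcal X,\quad0\le t\le3\sqrt\Lambda.\tag{11}$$

*Mass outside $K_h$.* In case (a), $P=\nu$. In case (b), we also work on the event that $\max_j|\mathbb E_\nu t_j|\le h/6$, which fails with probability at most $\beta/2$ by Lemma 14. By (10) and (2), $3e^\eta\sigma_*\sqrt\Lambda\le h/6$. So (11) gives

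$$\nu(\|X\theta\|_\infty>h/3)\le2ne^{-9\Lambda/2}\le\delta/100.$$

By Lemma 17, $P(K_h^c)\le\delta/12$.

*Privacy.* Let $T=x^T\theta$. In both cases, Lemma 18(i) gives $\mathrm{sd}_PT\le C\sigma_x$ and $|\mathbb E_PT-\mathbb E_\nu T|\le C\sigma_x$. Use (11) with $t=\sqrt{2\log(24/\delta)}\le\min(\tau,3\sqrt\Lambda)$. It shows that the set

$$\mathcal B=\{|T-\mathbb E_PT|>\sigma_x(e^\eta\tau+C)\}$$

has $P(\mathcal B)\le\delta/6$.

For every target label $y$, Lemma 18(iii) gives

$$\Big|\log\frac{dQ}{dP}\Big|\le\gamma|T-\mathbb E_PT|+C\gamma\sigma_x .$$

Outside $\mathcal B$ this is at most $\gamma\sigma_x(e^\eta\tau+C)$, after enlarging $C$.

Let $p=\log(6/\delta)\le2\Lambda$. Since $p\gamma\sigma_x\le2c_0$, (12) gives $\|dQ/dP\|_{L^p(P)}\le2$. By Hölder's inequality, $Q(\mathcal B)\le2(\delta/6)^{1-1/p}=2e\delta/6\le\delta$. As $\gamma\sigma_x=\sqrt{\gamma\mu/w}$, the theorem follows. ∎

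## B Technical lemmas

We call a probability measure *strongly log-concave* if it has a log-concave density with respect to $\mathcal N(0,I)$.

**Lemma 15** (Ledoux, 2001; Hargé, 2004). *Let $\nu$ be strongly log-concave with mean $m$.*

*(i) If $g$ is $1$-Lipschitz, then $\mathbb E_\nu e^{s(g-\mathbb E_\nu g)}\le e^{s^2/2}$ for all $s$. Consequently $\mathrm{Var}_\nu g\le1$, $\nu(g>\mathbb E_\nu g+t)\le e^{-t^2/2}$ for $t\geq0$, and $|\mathbb E_{\nu'}g-\mathbb E_\nu g|\le\sqrt{2\mathrm{KL}(\nu'\|\nu)}$ for every probability measure $\nu'$.*

*(ii) If $g$ is convex, then $\mathbb E_\nu g(u-m)\le\mathbb Eg(\xi)$, where $\xi\sim\mathcal N(0,I)$.*

**Lemma 16** (Brascamp and Lieb, 1976, Theorem 4.1). *Let $\nu\propto e^{-V-r_1}$ have bounded support, with $V$ convex and $C^2$ and with $r_1$ convex. Let $S\in C^1$ and let $\Gamma\ge0$ be continuous. If $(v^T\nabla S)^2\le\Gamma\,v^T(\nabla^2V)v$ on the support for all $v$, then $\mathrm{Var}_\nu S\le\mathbb E_\nu\Gamma$.*

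This form follows from the usual one by adding a vanishing quadratic to $V$ and smoothing $r_1$.

The next lemma is a conditional version of the lemma of Borell (1974), and it uses his midpoint argument.

**Lemma 17.** *Let $\nu$ have a log-concave density, let $N$ be a seminorm and let $R>0$. If $\nu(N\le R)>0$ and $\nu(N>R/3\mid N\le R)\le p\le1/10$, then $\nu(N>R)\le4p^2$.*

*Proof.* For $s\ge R$, let $\nu_s=\nu(\cdot\mid N\le s)$ and $u_s=\nu_s(N>R)$. The midpoint of a point with $N>R$ and a point with $N\le R/3$ has $N>R/3$. Since $\nu_s(N>R/3)\le u_s+p$, log-concavity gives

$$u_s(1-u_s-p)\le(u_s+p)^2.$$

If $u_s\le1/10$, this implies $0.8u_s\le0.2u_s+2p^2$, so $u_s\le4p^2<1/10$. Now $u_s$ is continuous and $u_R=0$, so $u_s\le4p^2$ for all $s$. Let $s\to\infty$. ∎

A centered real variable $t$ with a log-concave density and standard deviation $s$ has density at most $1/s$, and it satisfies $\Pr(|t|>us)\le e^{1-u}$ (Lovász and Vempala, 2007, Section 5). In particular,

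$$\mathbb Et^4\le Cs^4,\qquad\mathbb Ee^{\lambda|t|}\le1+C\lambda s\quad\text{for }0\le\lambda s\le1/2.\tag{12}$$

**Lemma 18** (Conditioning and reweighting). *Let $\nu$ have a log-concave density, let $T$ be a nonzero linear functional, and let $\rho\nu$ be a probability measure. Put $\varsigma=\|\rho-1\|_{L^2(\nu)}$.*

*(i) If $\nu(A^c)=p\le1/10$ and $\nu_A=\nu(\cdot\mid A)$, then $\mathrm{sd}_\nu T\le4\,\mathrm{sd}_{\nu_A}T$ and $|\mathbb E_\nu T-\mathbb E_{\nu_A}T|\le5\sqrt p\,\mathrm{sd}_{\nu_A}T$.*

*(ii) If $\varsigma\le1$, then $|\mathbb E_{\rho\nu}T-\mathbb E_\nu T|\le\varsigma\,\mathrm{sd}_\nu T$ and $|\mathrm{Var}_{\rho\nu}T-\mathrm{Var}_\nu T|\le C\varsigma\,\mathrm{Var}_\nu T$.*

*(iii) Let $t$ be a nonconstant affine functional with mean zero and standard deviation $s$ under $\nu$. If $\log\rho$ is a $\lambda$-Lipschitz function of $t$ and $\lambda s\le c$, then $|\log\rho|\le\lambda|t|+C\lambda s$ and $\varsigma\le C\lambda s$.*

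*Proof.* (i) Under $\nu_A$, the density of $T$ is at most $1/(0.9\,\mathrm{sd}_\nu T)$. A density bounded by $D$ has variance at least $1/(12D^2)$, which proves the first claim. Cauchy–Schwarz bounds the difference of means by $\sqrt p\,\mathrm{sd}_\nu T/0.9$, which proves the second.

(ii) Center $T$ under $\nu$. Apply Cauchy–Schwarz to $\mathbb E_\nu[(\rho-1)T]$ and to $\mathbb E_\nu[(\rho-1)T^2]$, and use (12).

(iii) From $\mathbb E_\nu\rho=1$ we get $\rho(0)\mathbb E_\nu e^{-\lambda|t|}\le1\le\rho(0)\mathbb E_\nu e^{\lambda|t|}$. By Jensen's inequality and (12), $|\log\rho(0)|\le C\lambda s$, which proves the first claim. The second follows from $|\rho-1|\le|\log\rho|\,e^{|\log\rho|}$, Cauchy–Schwarz and (12). ∎
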